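\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Uniform Inference on Linear Programs of Any Dimension}
\author{Claude}
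\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct confidence intervals for the value of a linear program (LP) with estimated coefficients. The guarantees hold at every sample size $N$ and for any numbers $p$ of constraints and $d$ of variables. In fixed dimension, Budanova and Mbakop (2026) obtain pointwise coverage and length of order $N^{-1/2}$ whenever the value is finite, and uniform coverage when Hoffman constants are bounded. We recover these conclusions without their anti-concentration condition, and replace the Hoffman bound by a weaker calmness condition on the value. Calmness is necessary and sufficient for uniform coverage by intervals localized at scale $s/\sqrt N$, where $s$ is the product of the unknown sizes of the smallest primal and dual solutions. Our intervals are computed from $O(\log^2N)$ LPs. One version has the minimax length $s\sqrt{\log(p+d)/N}$. A second covers on the entire calm class, at the cost of a factor equal to the smaller of the two sizes.
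\end{abstract}

\section{Introduction}

We seek confidence intervals for the value
\begin{equation}\label{LP}
v(\mu)=\max\{\rho\tr x\mid Mx\le\beta,\ x\in\cX\}
\end{equation}
of a linear program (LP) whose inputs $\mu=(\rho,\beta,M)$, with $M\in\R^{p\times d}$, are estimated from a sample of size $N$. The polyhedron $\cX=\{x\mid Gx\le g\}$ is known and nonempty, and may be all of $\R^d$. Values of this form include endpoints of identified sets and welfare under an optimal assignment. The difficulty is that $v$ is discontinuous, and an arbitrarily small estimation error can make the program infeasible or unbounded.

The main theorem of Budanova and Mbakop \cite[Theorem 5.6]{BM} gives one- and two-sided intervals that have asymptotic coverage and lie within $O_p(N^{-1/2})$ of the truth at every LP with finite value. It holds $p$ and $d$ fixed and uses an anti-concentration condition. Its coverage is uniform over classes with bounded Hoffman constants, a restriction that excludes even near ties between two vertices. Some restriction is unavoidable, which raises the question of exactly how much is needed. Growing dimension is listed in \cite{BM} as an open direction. We address both points.

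Let $\cS$ be the set of inputs with finite value. Let $\|\cdot\|$ denote the largest absolute entry, and put $\sz x=1+\|x\|_1$. For $\mu\in\cS$, let $a(\mu)$ be the least value of $\sz x$ over optimal solutions. Let $b(\mu)$ be the least value of $\sz y$ over optimal multipliers of the constraints $Mx\le\beta$, and set $s(\mu)=a(\mu)b(\mu)$. We call $\mu\in\cS$ \emph{$(K,\delta)$-calm}, and write $\mu\in\cC(K,\delta)$, if
\begin{equation}\label{calm}
|v(\mu')-v(\mu)|\le K\,s(\mu')\|\mu'-\mu\|
\quad\text{for all $\mu'\in\cS$ with } s(\mu')\|\mu'-\mu\|\le\delta .
\end{equation}
The factor $s$ is evaluated at the neighbor $\mu'$. The condition thus rules out a nearby program that has small solutions, and so appears insensitive to its inputs, but has a very different value.

Our first contribution is a finite-sample, dimension-free strengthening of the theorem of \cite{BM}. The procedure needs only a bound $\hat\eps$ on $\|\hat\mu-\mu\|$ that holds with probability $1-\alpha$. Its basic version has length of order $s(\mu)\hat\eps$, although $s(\mu)$ is unknown. It covers on a class that is strictly larger than the Hoffman class and that, as $\delta\downarrow0$, absorbs every LP with finite value. With sub-Gaussian errors and bounded $s(\mu)$, the length vanishes as soon as $\log(p+d)=o(N)$.

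The second contribution identifies the restriction that uniformity requires. In a Gaussian model, a set of programs admits uniformly valid intervals localized at scale $s/\sqrt N$ if and only if it is contained in some $\cC(K,\delta)$. A second version of our LP-based interval is valid on every such set. The key step is a backward error lemma, which turns an approximate primal--dual solution into an exact solution, of comparable or smaller size, of a nearby LP.

The third contribution concerns length. We show that the rate $s\sqrt{\log(p+d)/N}$ is minimax. In fixed dimension, a modified interval keeps the uniform guarantees and reduces to the Wald interval when the solutions are unique.

One gap remains. The second version is longer than the first by a factor of at most order $\min\{a(\mu),b(\mu)\}$. This factor is bounded when $\cX$ is bounded, and is at most $2$ when $x$ is a probability vector. In general we can remove it only with an interval that is not computed by linear programming.

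\paragraph*{Related literature.}
The reduction to primal and dual feasibility, and the use of boxes to localize solutions, come from \cite{BM}. That paper builds on the feasibility test of \cite{GM}; see also \cite{CSS}. The test of \cite{Bai} is uniformly valid in growing dimension, but \cite{BM} show that inverting such tests need not give shrinking intervals.

Voronin \cite{Vor} obtains exact pointwise coverage by sample splitting. Chen et al.\ (2026), as described in \cite{BM}, obtain it by estimating an exact penalty and subsampling. Voronin also gives uniformly valid one-sided bounds in fixed dimension, for bounded feasible sets with well-conditioned binding constraints. Our classes contain such programs once $K$ exceeds the sizes of their solutions. Constraint qualifications are used in \cite{Gaf}, and nonvanishing perturbations in \cite{CR}. The finite-sample bounds of \cite{GJN} for programs with estimated constraints concern a relaxed target.

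Several of our devices are borrowed from other fields. Bounds on an LP value from residuals, given known bounds on the exact solution, are standard in verified computation \cite{Jan}. Backward error for linear systems goes back to \cite{OP}, and tolerances proportional to an $\ell_1$ norm appear in \cite{RT}. Intersecting intervals across scales is a form of Lepski's method \cite{GN}. The necessity proof is a two-point argument as in \cite{Low}, and calmness plays the part that self-similarity plays for adaptive confidence bands \cite{GiN}.

Section~\ref{secEx} gives examples, and Section~\ref{secChar} restates calmness in terms of residuals. Section~\ref{secCI} defines the intervals, and Section~\ref{secSP} states their properties. All proofs are in the Appendix.

\subsection{Notation}
The vector $\mu$ has $m=pd+p+d$ entries, and $\one$ is a vector of ones. The dual of \eqref{LP} minimizes $\beta\tr y+g\tr u$ over $y,u\ge0$ with $M\tr y+G\tr u=\rho$. The Lagrangian $L_\mu(x,y)=\rho\tr x+y\tr(\beta-Mx)$ is linear in $\mu$. We write it as $f(x,y)\tr\mu$ and note that $\|f(x,y)\|_1\le\sz x\sz y$. For $\theta\in\{0,1\}$, put
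\[
s_\theta(\mu)=\min\{a(\mu),b(\mu)\}^\theta\, s(\mu).
\]
We drop the argument $\mu$ when it is clear. The data-generating process is $Q$, and $d_{\Pr}$ is the Prohorov distance.

\section{Motivating Examples}\label{secEx}

\begin{example}[Production planning]\label{exProd}
A planner chooses activity levels $x\in\cX=\R^d_+$, given prices $\rho$, endowments $\beta$, and an estimated technology matrix $M$. Suppose that all entries of $\rho$ and $\beta$ lie in $[1,\kappa]$, where $\kappa>1$. The matrix $M$ may have any size, rank and signs, provided the value is finite.

This class has no common bound on its solutions, as $M=t\one\one\tr$ with $t\downarrow0$ shows. Its Hoffman constants are also unbounded. When $x_1+(1+t)x_2$ is maximized subject to $x_1+x_2\le1$, the point $(1,0)$ is suboptimal by only $t$ but lies at $\ell_1$ distance $2$ from the solution. Hence neither uniformity result of \cite{BM} applies. Appendix~\ref{appEx} shows that every program in the class is $(2\kappa,1/4)$-calm, and that our basic interval is valid over the whole class.
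\end{example}

\begin{example}[A jump in the value]\label{exJump}
The following program simplifies an example in \cite{Vor}. Maximize $x$ over $\cX=[0,1]$ subject to $tx\le0$. The value is $1$ at $t=0$ and $0$ for $t>0$. At $t=0$ the multiplier set is unbounded, but $a=2$ and $b=1$. By the results of Section~\ref{secChar}, this program is $(2,\delta)$-calm for every $\delta$. The programs with $0<t<\min\{\delta/2,1/(2K)\}$ are not $(K,\delta)$-calm. Those with $t$ small cannot be told apart from $t=0$, so an interval that is accurate at $t=0$ must miss their value.
\end{example}

\section{Alternative Characterization of Calmness}\label{secChar}

Condition \eqref{calm} ranges over a nonconvex set of programs. In this section we relate it to a condition on approximate solutions of a single program, which can be found by linear programming.

A \emph{candidate} is a tuple $z=(x,y,u,w)$ with $x\in\cX$, $y\ge0$, $u\ge0$ and $w\in\R$. Its primal and dual residuals are
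\begin{align*}
e_P(z;\mu)&=\max\{\|(Mx-\beta)_+\|,\ w-\rho\tr x\},\\
e_D(z;\mu)&=\max\{\|M\tr y+G\tr u-\rho\|,\ \beta\tr y+g\tr u-w\}.
\end{align*}
These are the violations of the upper and lower systems of \cite{BM} at the trial value $w$. Both vanish exactly when $x$ and $(y,u)$ are optimal and $w=v(\mu)$; we then call $z$ \emph{exact}. Define the score
\[
D_\theta(z;\mu)=\min\{\sz x,\sz y\}^\theta\max\{\sz y\,e_P(z;\mu),\ \sz x\,e_D(z;\mu)\}.
\]
The score $D_0$ estimates the error in $w$ by pricing each residual with the candidate's own variables. Let $\cE_\theta(K,\delta)$ be the set of $\mu\in\cS$ such that
\begin{equation}\label{Eclass}
|w-v(\mu)|\le K D_\theta(z;\mu)\quad\text{for every candidate with } D_\theta(z;\mu)\le\delta.
\end{equation}
These sets grow as $K$ increases or $\delta$ decreases, and $\cE_0(K,\delta)\subseteq\cE_1(K,\delta)$.

Hoffman's theorem \cite{Hof} states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For $\mu\in\cS$ there is therefore a least $H(\mu)\ge1$ with the following property. For every candidate with $w=v(\mu)$, the $\ell_1$ distance from $x$ to the optimal solutions is at most $H(\mu)e_P$, and the $\ell_1$ distance from $y$ to the optimal multipliers is at most $H(\mu)e_D$.

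\begin{proposition}\label{propSuff}
Let $\mu\in\cS$ and $K>1$.
\begin{enumerate}
\item[(i)] If $\delta\le(K-1)/(2KH(\mu))$, then $\mu\in\cE_0(K,\delta)$. In particular, $\bigcup_{\delta>0}\cE_0(K,\delta)=\cS$.
\item[(ii)] If $\max\{a(\mu),b(\mu)\}\le K$, then $\mu\in\cE_0(K,\delta)$ for every $\delta$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{propSand}
For all $K,\delta>0$ and in every dimension,
\[
\cE_0(K,\delta)\subseteq\cC(K,\delta)\subseteq\cE_1(32K+42,\ \delta/32).
\]
If $\sz x\le\bar a$ on $\cX$, then also $\cE_1(K,\delta)\subseteq\cE_0(\bar aK,\delta/\bar a)$.
\end{proposition}

\section{Construction of confidence intervals}\label{secCI}

The inputs are an estimator $\hat\mu$, a possibly data-dependent error bound $\hat\eps>0$, and constants $K>1$, $\delta>0$ and $\theta\in\{0,1\}$. Where \cite{BM} estimate one box, we try all boxes on a dyadic scale. For each pair $(A,B)\in\{1,2,4,\dots\}^2$ with $AB\hat\eps\le\delta$, solve
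\begin{equation}\label{boxLP}
\hat\eta_{A,B}=\min\bigl\{\eta\ \big|\ z\text{ a candidate},\ \sz x\le A,\ \sz y\le B,\ e_P(z;\hat\mu)\le\eta A,\ e_D(z;\hat\mu)\le\eta B\bigr\}.
\end{equation}
This is an LP in $(z,\eta)$. It has a solution unless no $x\in\cX$ has $\sz x\le A$, in which case the pair is skipped. Let $\hat w_{A,B}$ be the $w$-component of a solution, chosen by a fixed measurable rule, and set
\[
R_{A,B}=\min\{A,B\}^\theta AB\,(\hat\eta_{A,B}+\hat\eps).
\]
Define
\begin{equation}\label{endpoints}
\hat v_L=\max_{R_{A,B}\le\delta}\{\hat w_{A,B}-KR_{A,B}\},\qquad
\hat v_U=\min_{R_{A,B}\le\delta}\{\hat w_{A,B}+KR_{A,B}\},
\end{equation}
with $\hat v_L=-\infty$ and $\hat v_U=\infty$ if no pair qualifies.

The one-sided intervals are $(-\infty,\hat v_U]$ and $[\hat v_L,\infty)$. The two-sided interval $CI$ is their intersection, which, like a set obtained by test inversion, may be empty. At most $(1+\log_2(\delta/\hat\eps))^2$ LPs are solved. There is no grid of trial values, and no LP is solved inside a bootstrap loop.

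\section{Statistical properties}\label{secSP}

The first result needs two assumptions. Neither restricts the dimension or the dependence in the data.

\begin{assumption}\label{assFin}
The true input $\mu=\mu(Q)$ belongs to $\cS$.
\end{assumption}

\begin{assumption}\label{assErr}
The error $\Delta=\|\hat\mu-\mu\|$ satisfies $Q(\Delta\le\hat\eps)\ge1-\alpha$.
\end{assumption}

\begin{theorem}\label{thmMain}
Under Assumption~\ref{assFin}, the following hold for every $N$, $p$, $d$ and every realization of the data.
\begin{enumerate}
\item[(i)] If $\mu\in\cE_\theta(K,\delta)$ and $\Delta\le\hat\eps$, then $\hat v_L\le v(\mu)\le\hat v_U$.
\item[(ii)] If $8s_\theta(\mu)(\Delta+\hat\eps)\le\delta$, then
\begin{equation}\label{loc}
\max\{\hat v_U-v(\mu),\ v(\mu)-\hat v_L\}\le12K\,s_\theta(\mu)(\Delta+\hat\eps).
\end{equation}
\end{enumerate}
If Assumption~\ref{assErr} also holds, all three intervals have coverage at least $1-\alpha$ at every $\mu\in\cE_\theta(K,\delta)$. With $\theta=1$, $K=32K_0+42$ and $\delta=\delta_0/32$, this includes every $(K_0,\delta_0)$-calm program.
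\end{theorem}

A union bound gives the following high-dimensional consequence.

\begin{corollary}\label{corHD}
Suppose that each entry of $\hat\mu-\mu$ exceeds $t$ in absolute value with probability at most $2e^{-Nt^2/(2\sigma^2)}$, for all $t>0$. Take $\theta=0$ and
\[
\hat\eps=\sigma\sqrt{2\log(2m/\alpha)/N}.
\]
If $\mu\in\cE_0(K,\delta)$ and $16s(\mu)\hat\eps\le\delta$, then with probability at least $1-\alpha$,
\[
v(\mu)\in CI\subseteq[v(\mu)-24Ks(\mu)\hat\eps,\ v(\mu)+24Ks(\mu)\hat\eps].
\]
\end{corollary}

When $\sigma$ is unknown, any valid critical value for $\Delta$ can serve as $\hat\eps$, for instance one from the multiplier bootstrap of \cite{CCK}.

We next turn to the asymptotic setting of \cite{BM}. Let $\cQ$ be a class of data-generating processes, and let $\zeta_N^*$ be a bootstrap draw.

\begin{assumption}\label{assCLT}
The dimensions $p$ and $d$ are fixed, and $\mu(Q)\in\cS$ for all $Q\in\cQ$. There are matrices $V(Q)$, lying in a compact set of nonzero covariance matrices, such that the following hold uniformly over $\cQ$. The law of $\sqrt N(\hat\mu-\mu(Q))$ converges in $d_{\Pr}$ to $\mathcal N(0,V(Q))$. The conditional law of $\zeta_N^*$ given the data converges to the same limit in probability.
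\end{assumption}

In this setting, let $\hat c_N$ be the conditional $(1-\alpha)$-quantile of $\|\zeta_N^*\|$ and take $\hat\eps=\hat c_N/\sqrt N+1/N$. Keep $K>1$ fixed, and let $\delta=\delta_N$ satisfy $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$. Write $v_Q=v(\mu(Q))$.

\begin{corollary}\label{corAs}
Under Assumption~\ref{assCLT}, for every $\alpha\in(0,1)$, $\delta_0>0$ and $S<\infty$,
\begin{gather}
\liminf_{N\to\infty}\ \inf_{Q\in\cQ:\ \mu(Q)\in\cE_\theta(K,\delta_0)}Q(v_Q\in CI)\ge1-\alpha,\label{asCov}\\
\lim_{t\to\infty}\limsup_{N\to\infty}\ \sup_{Q\in\cQ:\ s(\mu(Q))\le S}
Q\bigl(\max\{\hat v_U-v_Q,\ v_Q-\hat v_L\}\ge t/\sqrt N\bigr)=0.\label{asLoc}
\end{gather}
\end{corollary}

\begin{remark}
The procedure uses neither $\delta_0$ nor $S$. Take $\cX=\R^d$ and $\cQ=\{Q\}$. By Proposition~\ref{propSuff}(i), Corollary~\ref{corAs} then gives all four conclusions of \cite[Theorem 5.6]{BM}, with no anti-concentration condition and no variance estimator. The same proposition shows that \eqref{asCov} includes every class with bounded Hoffman constants. Its proof uses only the primal Hoffman bound for the upper endpoint and only the dual bound for the lower endpoint, so the one-sided uniformity statements of \cite{BM} are recovered as well. Example~\ref{exProd} shows that the enlargement is strict.
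\end{remark}

\subsection{Necessity of Calmness and Optimality of the Length}

Fix $\alpha\in(0,1/2)$. Suppose that all entries of $\mu$ are unknown and that we observe $\hat\mu\sim\mathcal N(\mu,V/N)$, where $V$ is a known member of a family $\cV$. Denote this law by $P_{\mu,V}$. We assume that there are constants $c,\gamma>0$ such that:
\begin{itemize}
\item $P_{\mu,V}(\sqrt N\|\hat\mu-\mu\|\le c)\ge1-\alpha$ for all $V\in\cV$;
\item for every $h\in\R^m$ with $\|h\|=1$, some $V\in\cV$ satisfies $hh\tr\preceq\gamma^2V$.
\end{itemize}
Any single positive definite matrix forms such a family. For $\cV=\{hh\tr\mid\|h\|=1\}$ one can take $\gamma=1$ and $c=z_{1-\alpha/2}$, the normal quantile, so the constants below are then free of the dimension.

Let $K_0>0$ and $\delta_0\in(0,1]$. Random sets $C_N$, which may depend on $V$, are \emph{$(K_0,\delta_0)$-adaptive on} $\cM\subseteq\cS$ if, for all $N\ge\delta_0^{-2}$ and $V\in\cV$,
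\begin{align}
P_{\mu,V}(v(\mu)\in C_N)&\ge1-\alpha&&\text{for all }\mu\in\cM,\label{adCov}\\
P_{\mu,V}\Bigl(|w-v(\mu)|\le\tfrac{K_0s(\mu)}{\sqrt N}\ \ \forall w\in C_N\Bigr)&\ge1-\alpha&&\text{for all }\mu\in\cS\text{ with }s(\mu)\le\delta_0\sqrt N.\label{adLoc}
\end{align}
Requirement \eqref{adLoc} is a quantitative version of the localization that \cite{BM} establish at each LP with finite value.

\begin{theorem}\label{thmNec}
Adaptive sets on $\cM$ exist for some $(K_0,\delta_0)$ if and only if $\cM\subseteq\cC(K,\delta)$ for some $(K,\delta)$. More precisely, let $\Gamma=\sqrt2\gamma/(1-2\alpha)$.
\begin{enumerate}
\item[(i)] If $(K_0,\delta_0)$-adaptive sets on $\cM$ exist, then $\cM\subseteq\cC(\Gamma K_0,\delta_0/\Gamma)$.
\item[(ii)] There are $(2cK,\min\{1,\delta/(2c)\})$-adaptive intervals on $\cC(K,\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Combine part (i) with Proposition~\ref{propSand} and Theorem~\ref{thmMain}. If any procedure at all is adaptive on $\cM$, then our LP-based interval with $\theta=1$ and suitable $(K,\delta)$ is valid on $\cM$. If $\cX$ is bounded, the interval with $\theta=0$ is itself adaptive on $\cM$. Part (i) also shows that a choice like that of $K$ cannot be avoided, since the constant in the length limits the class on which an interval can cover.
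\end{remark}

The next result shows that neither $s(\mu)$ nor the logarithm in Corollary~\ref{corHD} can be improved, even when the sizes of the solutions are known up to constants.

\begin{theorem}\label{thmLB}
Let $\cX=\R^d_+$, $d\ge2$, $p\ge3$ and $\hat\mu\sim\mathcal N(\mu,I/N)$. Put $n=\max\{d-1,p-2\}$, and suppose that
\[
\tau:=\sqrt{\log\bigl(1+n(1-2\alpha)^2\bigr)/N}\le1.
\]
For $A,B\ge1$, let $\cM=\{\mu\in\cE_0(2,1/2)\mid a(\mu)\le3A,\ b(\mu)\le3B\}$. If an interval has coverage at least $1-\alpha$ at every $\mu\in\cM$, then at some $\mu\in\cM$ its length is at least $AB\tau$ with probability at least $1/2-\alpha$.
\end{theorem}

\subsection{Exact Coverage under Uniqueness}

The interval $CI$ is generally conservative. In fixed dimension, this can be corrected at programs with unique solutions without losing uniformity.

Let $Z(\mu,t)$ be the set of pairs $(x,y)$ that extend to a candidate with $e_P(z;\mu)\le t$ and $e_D(z;\mu)\le t$. Let $\omega(\mu,t)$ be its diameter in $\|\cdot\|$, set to $\infty$ if it is empty. This diameter is found by solving $2(p+d)$ LPs. Let $\hat V$ be a positive semidefinite estimator of $V(Q)$. If the sample LP has a solution $\hat x$ with multiplier $\hat y$, let $W$ be the Wald interval with endpoints
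\[
v(\hat\mu)\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt N,\qquad \hat\sigma^2=f(\hat x,\hat y)\tr\hat Vf(\hat x,\hat y).
\]
Otherwise let $W=\R$. Define
\[
\widetilde{CI}=\begin{cases}
W&\text{if }\omega(\hat\mu,3\delta_N)\le\sqrt{\delta_N},\\
\operatorname{conv}(W\cup CI)&\text{if }\omega(\hat\mu,\delta_N)\le\sqrt{\delta_N}<\omega(\hat\mu,3\delta_N),\\
CI&\text{otherwise.}
\end{cases}
\]
For each $Q$, fix an optimal pair $(x_Q,y_Q)$ attaining $a(\mu(Q))$ and $b(\mu(Q))$. Write $f_Q=f(x_Q,y_Q)$.

\begin{theorem}\label{thmWald}
Suppose that Assumption~\ref{assCLT} holds and that $\hat V$ is uniformly consistent over $\cQ$. Suppose also that $\inf_{\cQ}f_Q\tr V(Q)f_Q>0$, that $\sup_\cQ s(\mu(Q))<\infty$, and that $\mu(Q)\in\cE_\theta(K,\delta_0)$ for all $Q\in\cQ$ and some $\delta_0>0$. Then
\[
\liminf_{N\to\infty}\inf_{Q\in\cQ}Q(v_Q\in\widetilde{CI})\ge1-\alpha,
\]
and $\widetilde{CI}$ lies within $O_p(N^{-1/2})$ of $v_Q$, uniformly over $\cQ$. At every $Q$ whose optimal $x$ and $y$ are unique, $Q(\widetilde{CI}=W)\to1$ and $Q(v_Q\in\widetilde{CI})\to1-\alpha$.
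\end{theorem}

\section{Conclusion}

Valid and short intervals for an LP value need neither fixed dimension nor bounded Hoffman constants. For intervals whose length scales with the smallest primal and dual solutions, the exact requirement for uniform coverage is calmness.

We do not know whether the factor $\min\{a,b\}$ can be removed in polynomial time on the whole calm class when $\cX$ is unbounded. Our necessity result treats every entry of $\mu$ as unknown, and weaker conditions may suffice when some are known. Finally, we have not optimized constants or run simulations. At a given irregular program, the intervals of \cite{BM} may be shorter than ours by a constant factor.

\appendix
\section{Proofs of the Results in Section~\ref{secSP}}

We use three elementary facts throughout. First, the definition of the residuals gives
\begin{equation}\label{F1}
|e_P(z;\mu)-e_P(z;\mu')|\le\|\mu-\mu'\|\sz x,\qquad
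|e_D(z;\mu)-e_D(z;\mu')|\le\|\mu-\mu'\|\sz y.
\end{equation}
Second, for every candidate $z$ and all $\tilde x\in\cX$ and $\tilde y\ge0$,
\begin{equation}\label{F2}
L_\mu(x,\tilde y)\ge w-e_P\sz{\tilde y},\qquad L_\mu(\tilde x,y)\le w+e_D\sz{\tilde x}.
\end{equation}
The first inequality is immediate. For the second, write
\[
L_\mu(\tilde x,y)=\beta\tr y+u\tr G\tilde x+(\rho-M\tr y-G\tr u)\tr\tilde x
\]
and use $G\tilde x\le g$. Third, let $\mu\in\cS$ and let $(x^*,y^*)$ be an optimal pair attaining $a$ and $b$. Then $L_\mu(x,y^*)\le v(\mu)\le L_\mu(x^*,y)$, so \eqref{F2} yields
\begin{equation}\label{F3}
v(\mu)-w\le a(\mu)\,e_D(z;\mu),\qquad w-v(\mu)\le b(\mu)\,e_P(z;\mu).
\end{equation}

\subsection{Proof of Theorem~\ref{thmMain}}

Let $z$ be the selected solution of \eqref{boxLP} for a pair $(A,B)$. By \eqref{F1},
\begin{equation}\label{transfer}
e_P(z;\mu)\le(\hat\eta_{A,B}+\Delta)A,\qquad e_D(z;\mu)\le(\hat\eta_{A,B}+\Delta)B.
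\end{equation}

\underline{Step 1: Coverage.} If $\Delta\le\hat\eps$, then \eqref{transfer} gives $D_\theta(z;\mu)\le R_{A,B}$. Hence \eqref{Eclass} gives $|\hat w_{A,B}-v(\mu)|\le KR_{A,B}$ for every pair with $R_{A,B}\le\delta$. This proves (i).

\underline{Step 2: Localization.} Take dyadic $A\in[a,2a)$ and $B\in[b,2b)$. Since $AB\hat\eps\le4s\hat\eps\le\delta$, this pair is among those tried. By \eqref{F1}, an exact candidate for $\mu$ with sizes $a$ and $b$ is feasible in \eqref{boxLP} with $\eta=\Delta$. Thus $\hat\eta_{A,B}\le\Delta$, and
\[
R_{A,B}\le8s_\theta(\Delta+\hat\eps)\le\delta.
\]
The pair therefore enters \eqref{endpoints}. By \eqref{F3} and \eqref{transfer},
\[
|\hat w_{A,B}-v(\mu)|\le2\Delta\max\{aB,Ab\}\le4s\Delta.
\]
The left side of \eqref{loc} is then at most $(8K+4)s_\theta(\Delta+\hat\eps)$, which proves (ii). The final assertions follow from (i) and Proposition~\ref{propSand}. \qed

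\subsection{Proofs of Corollaries~\ref{corHD} and~\ref{corAs}}

In Corollary~\ref{corHD}, $Q(\Delta>\hat\eps)\le2me^{-N\hat\eps^2/(2\sigma^2)}=\alpha$. Both parts of Theorem~\ref{thmMain} apply on the event $\Delta\le\hat\eps$.

For Corollary~\ref{corAs}, it suffices to consider subsequences $Q_N\in\cQ$ along which $V(Q_N)\to V\ne0$. Let $\zeta\sim\mathcal N(0,V)$. This vector has a positive density on the range of $V$, so the distribution function of $\|\zeta\|$ is continuous, vanishes at zero, and is strictly increasing on $[0,\infty)$. Hence $\hat c_N$ converges in probability to its $(1-\alpha)$-quantile, while $\sqrt N\Delta$ converges in law to $\|\zeta\|$. It follows that
\[
Q_N(\Delta\le\hat\eps)\to1-\alpha,\qquad \sqrt N(\Delta+\hat\eps)=O_p(1).
\]
For large $N$ we have $\cE_\theta(K,\delta_0)\subseteq\cE_\theta(K,\delta_N)$, so Theorem~\ref{thmMain}(i) gives \eqref{asCov}. Since $s_\theta\le S^{3/2}$ and $\sqrt N\delta_N\to\infty$, the hypothesis of Theorem~\ref{thmMain}(ii) holds with probability tending to one. This gives \eqref{asLoc}. \qed

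\subsection{Proof of Theorem~\ref{thmNec}}

\underline{Part (i).} Let $\mu\in\cM$ and $\mu'\in\cS$. Suppose that $r=\|\mu-\mu'\|>0$ satisfies $s(\mu')r\le\delta_0/\Gamma$. Then $\Gamma r\le1$, so $N=\lceil(\Gamma r)^{-2}\rceil$ satisfies
\[
\frac{s(\mu')}{\delta_0}\le\frac1{\Gamma r}\le\sqrt N\le\frac{\sqrt2}{\Gamma r}.
\]
At this sample size, \eqref{adCov} applies to $\mu$ and \eqref{adLoc} applies to $\mu'$.

Choose $V\in\cV$ with $(\mu-\mu')(\mu-\mu')\tr\preceq\gamma^2r^2V$. Then $\mu-\mu'=V^{1/2}t$ for some $t$ with $\|t\|_2\le\gamma r$. The laws $P_{\mu,V}$ and $P_{\mu',V}$ are the images of $\mathcal N(t,I/N)$ and $\mathcal N(0,I/N)$ under a common affine map. Their total variation distance is therefore at most
\[
\frac{\sqrt N\|t\|_2}{\sqrt{2\pi}}\le\frac{1-2\alpha}{\sqrt{2\pi}}<1-2\alpha.
\]
By \eqref{adCov}, $P_{\mu',V}(v(\mu)\in C_N)>\alpha$. This event must intersect the event in \eqref{adLoc} for $\mu'$. Consequently,
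\[
|v(\mu)-v(\mu')|\le K_0s(\mu')/\sqrt N\le\Gamma K_0\,s(\mu')\,r.
\]

\underline{Part (ii).} Put $\eps=c/\sqrt N$ and $R(\mu')=s(\mu')(\|\hat\mu-\mu'\|+\eps)$. Define
\[
C_N=\bigcap_{\mu'\in\cS:\ R(\mu')\le\delta}\bigl[v(\mu')-KR(\mu'),\ v(\mu')+KR(\mu')\bigr].
\]
Its endpoints are semialgebraic in $\hat\mu$, hence measurable. Work on the event $\|\hat\mu-\mu\|\le\eps$, which has probability at least $1-\alpha$. There $s(\mu')\|\mu'-\mu\|\le R(\mu')$ for all $\mu'\in\cS$, so $v(\mu)\in C_N$ whenever $\mu\in\cC(K,\delta)$. For any $\mu\in\cS$ with $s(\mu)\le\delta\sqrt N/(2c)$, we have $R(\mu)\le2s(\mu)\eps\le\delta$. The term $\mu'=\mu$ then gives \eqref{adLoc} with $K_0=2cK$. \qed

\subsection{Proof of Theorem~\ref{thmLB}}

\underline{Step 1: A family of programs in $\cM$.} Let $\Theta$ be a matrix with entries in $[0,1]$. It is a $1\times n$ row if $n=d-1$, and an $n\times1$ column otherwise. Consider
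\[
\max\{Bt\mid t\one-\Theta\xi\le0,\ \ \one\tr\xi\le A,\ \ -\one\tr\xi\le-A,\ \ (t,\xi)\ge0\},
\]
padded with zero rows and columns to size $p\times d$. Its value is $AB\nu$, where $\nu$ is the largest entry of $\Theta$ in the row case and the smallest entry in the column case.

There is an optimal solution with $\|\xi\|_1=A$ and $t=A\nu$. There is an optimal multiplier that puts mass $B$ on a row of $\Theta$ attaining $\nu$ and mass $B\nu$ on the constraint $\one\tr\xi\le A$. Hence $a\le1+2A\le3A$ and $b\le1+2B\le3B$.

Now take a candidate with $D_0\le1/2$, so that $e_P,e_D\le1/2$. The constraint $-\one\tr\xi\le-A$ gives $\|x\|_1\ge A-1/2$. The dual equation for $t$, in which $G=-I$, gives $\|y\|_1\ge B-1/2$. Thus $a\le2\sz x$ and $b\le2\sz y$, and \eqref{F3} gives $|w-v|\le2D_0$. The program belongs to $\cM$.

\underline{Step 2: A mixture bound.} In the row case, let $\Theta_0=0$ and obtain $\Theta_j$ by raising the $j$th entry to $\tau$. In the column case, let $\Theta_0=\tau\one$ and obtain $\Theta_j$ by lowering the $j$th entry to $0$. In both cases $\Theta_1,\dots,\Theta_n$ give a common value $v_1$, at distance $AB\tau$ from the value $v_0$ given by $\Theta_0$.

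Let $P_j$ be the corresponding laws, and let $\bar P=n^{-1}\sum_{j=1}^nP_j$. The mean shifts are orthogonal, so
\[
\chi^2(\bar P,P_0)=\frac{e^{N\tau^2}-1}{n}=(1-2\alpha)^2.
\]
The total variation distance is therefore at most $1/2-\alpha$. The interval contains $v_1$ with $\bar P$-probability at least $1-\alpha$, hence with $P_0$-probability at least $1/2$. It then contains both $v_0$ and $v_1$ with $P_0$-probability at least $1/2-\alpha$. \qed

\subsection{Proof of Theorem~\ref{thmWald}}

Write $\mu=\mu(Q)$, $S=\sup_\cQ s(\mu(Q))$ and $\tau_N=\sqrt{\delta_N}$. Take $N$ large enough that $\tau_N<1$. We work on the event $(S+p+d)\Delta\le\delta_N$, whose probability tends to one uniformly over $\cQ$.

\underline{Step 1: Comparing diameters.} Let $U$ be the closed $\|\cdot\|$-ball of radius one about $(x_Q,y_Q)$. On $U$, both $\sz x$ and $\sz y$ are at most $S+p+d$. By \eqref{F1},
\[
Z(\mu,t)\cap U\subseteq Z(\hat\mu,t+\delta_N),\qquad Z(\hat\mu,t)\cap U\subseteq Z(\mu,t+\delta_N).
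\]
For $t\ge\delta_N$, the sets $Z(\mu,t)$ and $Z(\hat\mu,t)$ are convex and contain $(x_Q,y_Q)$. Such a set has diameter at most $\tau_N$ if and only if its intersection with $U$ does. Therefore
\begin{equation}\label{chain}
\omega(\mu,4\delta_N)\le\tau_N\ \Rightarrow\ \omega(\hat\mu,3\delta_N)\le\tau_N\ \Rightarrow\ \omega(\mu,2\delta_N)\le\tau_N\ \Rightarrow\ \omega(\hat\mu,\delta_N)\le\tau_N.
\end{equation}

\underline{Step 2: Linearization.} Suppose that $\omega(\hat\mu,\delta_N)\le\tau_N$. We first show that $\hat\mu\in\cS$. If the sample LP were infeasible, Farkas' lemma would give $(y,u)\ge0$ with $\hat M\tr y+G\tr u=0$ and $\hat\beta\tr y+g\tr u<0$. Here $y\ne0$ because $\cX$ is nonempty. If the sample LP were unbounded, there would be an $x$ with $\hat Mx\le0$, $Gx\le0$ and $\hat\rho\tr x>0$. Adding positive multiples of either direction to a candidate does not increase its residuals. So $Z(\hat\mu,\delta_N)$ would be unbounded, a contradiction.

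The pair $(\hat x,\hat y)$ lies in $Z(\hat\mu,\delta_N)$, hence within $\tau_N$ of $(x_Q,y_Q)$. The saddle-point inequalities for $\hat\mu$ and $\mu$ give
\[
f(x_Q,\hat y)\tr(\hat\mu-\mu)\le v(\hat\mu)-v_Q\le f(\hat x,y_Q)\tr(\hat\mu-\mu).
\]
It follows that, uniformly over $\cQ$ on this event,
\begin{equation}\label{lin}
\sqrt N(v(\hat\mu)-v_Q)=\sqrt Nf_Q\tr(\hat\mu-\mu)+o_p(1),\qquad \hat\sigma^2=f_Q\tr V(Q)f_Q+o_p(1).
\end{equation}

\underline{Step 3: Conclusion.} Take any sequence $Q_N\in\cQ$. Pass to a subsequence along which $V(Q_N)$ and $f_{Q_N}$ converge, and the nonrandom inequality $\omega(\mu(Q_N),2\delta_N)\le\tau_N$ either always holds or always fails. If it holds, \eqref{chain} gives $\widetilde{CI}\supseteq W$, and by \eqref{lin} the coverage of $W$ tends to $1-\alpha$. If it fails, \eqref{chain} gives $\widetilde{CI}\supseteq CI$, and \eqref{asCov} applies. This proves uniform coverage.

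By \eqref{chain}, $W$ is used only when $\omega(\hat\mu,\delta_N)\le\tau_N$. Localization thus follows from \eqref{lin} and \eqref{asLoc}.

Finally, fix a $Q$ with unique optimal $x$ and $y$. Hoffman's theorem, applied to the polyhedron of exact candidates, gives $\omega(\mu,t)=O(t)$. Hence $\omega(\mu,4\delta_N)\le\tau_N$ for large $N$. By \eqref{chain} we get $\widetilde{CI}=W$, and \eqref{lin} gives limiting coverage $1-\alpha$. \qed

\section{Supporting Results}

\subsection{Proof of Proposition~\ref{propSuff}}

Part (ii) follows from \eqref{F3}, since $e_P,e_D\le D_0$.

For (i), take a candidate with $D:=D_0(z;\mu)\le\delta$, and suppose that $v-w>KD$. By \eqref{F3},
\[
K\sz xe_D\le KD<v-w\le ae_D,
\]
so $\sz x<a/K$. If $w$ is replaced by $v$, the primal residual becomes at most $e_P+(v-w)\le2aD$. Some optimal solution therefore lies within $\ell_1$ distance $2HaD$ of $x$. This gives
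\[
a\le\sz x+2HaD<a\,(1/K+2H\delta)\le a,
\]
a contradiction.

Suppose next that $w-v>KD$. Then \eqref{F3} gives $\sz y<b/K$ in the same way. The dual residual at $v$ is at most $e_D+(w-v)\le2bD$. Hence $b\le\sz y+2HbD<b$, again a contradiction. \qed

\subsection{A backward error lemma}

An approximate solution need not be an exact solution of a comparably close program, because complementary slackness can fail. We first restore complementarity by solving a penalized program. We then move the larger of the two penalties into a rank-one change of $M$.

\begin{lemma}\label{lemBack}
For every input $\mu$ and every candidate $z$, there is a $\mu'\in\cS$ with
\[
s(\mu')\|\mu'-\mu\|\le32D_1(z;\mu),\qquad|v(\mu')-w|\le42D_1(z;\mu).
\]
\end{lemma}

\begin{proof}
Write $A=\sz x$, $B=\sz y$ and $D=D_0(z;\mu)$. If $D=0$, then $z$ is exact and we take $\mu'=\mu$. Otherwise set $\lambda_P=2D/B$ and $\lambda_D=2D/A$, so that $e_P\le\lambda_P/2$ and $e_D\le\lambda_D/2$.

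\underline{Step 1: A penalized program.} Consider
\[
\max\{\rho\tr\tilde x-\lambda_D\|\tilde x\|_1\mid M\tilde x\le\beta+\lambda_P\one,\ \tilde x\in\cX\}.
\]
The point $x$ is feasible. By \eqref{F2}, every feasible $\tilde x$ satisfies
\[
\rho\tr\tilde x\le L_\mu(\tilde x,y)+\lambda_P\|y\|_1\le w+e_D\sz{\tilde x}+\lambda_P\|y\|_1.
\]
Since $e_D\le\lambda_D$, the objective is bounded above. LP duality then supplies a solution $x^\circ$, complementary multipliers $y^\circ,u^\circ\ge0$, and a vector $q$ such that
\[
\|q\|\le1,\qquad q\tr x^\circ=\|x^\circ\|_1,\qquad M\tr y^\circ+G\tr u^\circ=\rho-\lambda_Dq.
\]
In particular, $(x^\circ,y^\circ,u^\circ)$ is optimal for the input $(\rho-\lambda_Dq,\ \beta+\lambda_P\one,\ M)$. Moreover, $(x^\circ,y^\circ)$ is a saddle point on $\cX\times\R^p_+$ of
\[
\Phi(\tilde x,\tilde y)=L_\mu(\tilde x,\tilde y)-\lambda_D\sz{\tilde x}+\lambda_P\sz{\tilde y},
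\]
which differs from the Lagrangian of the penalized program by a constant.

\underline{Step 2: Size of the solution.} Put $A^\circ=\sz{x^\circ}$ and $B^\circ=\sz{y^\circ}$. The saddle-point inequalities and \eqref{F2} give
\[
w-2D+D\frac{B^\circ}{B}\le\Phi(x,y^\circ)\le\Phi(x^\circ,y^\circ)\le\Phi(x^\circ,y)\le w+2D-D\frac{A^\circ}{A}.
\]
Thus $|\Phi(x^\circ,y^\circ)-w|\le2D$ and $A^\circ/A+B^\circ/B\le4$. It follows that
\begin{equation}\label{sizes}
A^\circ\le4A,\qquad B^\circ\le4B,\qquad\lambda_DA^\circ+\lambda_PB^\circ\le8D,\qquad|L_\mu(x^\circ,y^\circ)-w|\le10D.
\end{equation}

\underline{Step 3: A rank-one correction.} For any $E\in\R^{p\times d}$, consider
\[
\mu'=(\rho-\lambda_Dq+E\tr y^\circ,\ \ \beta+\lambda_P\one+Ex^\circ,\ \ M+E).
\]
The slacks of $x^\circ$ do not depend on $E$, and $(y^\circ,u^\circ)$ satisfies the dual equations for every $E$. Hence $(x^\circ,y^\circ,u^\circ)$ is optimal for $\mu'$. So $\mu'\in\cS$, $s(\mu')\le A^\circ B^\circ$, and $v(\mu')=L_{\mu'}(x^\circ,y^\circ)$.

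If $A\le B$, choose $E=(\lambda_D/B^\circ)\one q\tr$. Then
\[
\rho'-\rho=-\frac{\lambda_D}{B^\circ}q,\qquad
\beta'-\beta=\Bigl(\lambda_P+\frac{\lambda_D\|x^\circ\|_1}{B^\circ}\Bigr)\one,\qquad
\|E\|\le\frac{\lambda_D}{B^\circ}.
\]
Thus $\|\mu'-\mu\|\le\lambda_P+\lambda_DA^\circ/B^\circ$, and \eqref{sizes} gives $A^\circ B^\circ\|\mu'-\mu\|\le8DA^\circ\le32AD$.

If $B<A$, choose $E=-(\lambda_P/A^\circ)\one q\tr$. Then
\[
\rho'-\rho=-\Bigl(\lambda_D+\frac{\lambda_P\|y^\circ\|_1}{A^\circ}\Bigr)q,\qquad
\beta'-\beta=\frac{\lambda_P}{A^\circ}\one,\qquad
\|E\|\le\frac{\lambda_P}{A^\circ}.
\]
Thus $\|\mu'-\mu\|\le\lambda_D+\lambda_PB^\circ/A^\circ$, and \eqref{sizes} gives $A^\circ B^\circ\|\mu'-\mu\|\le8DB^\circ\le32BD$.

In both cases $A^\circ B^\circ\|\mu'-\mu\|\le32D_1$, which proves the first claim. For the second,
\[
|v(\mu')-w|\le A^\circ B^\circ\|\mu'-\mu\|+|L_\mu(x^\circ,y^\circ)-w|\le32D_1+10D\le42D_1.\qedhere
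\]
\end{proof}

\subsection{Proof of Proposition~\ref{propSand}}

Let $\mu\in\cE_0(K,\delta)$, and let $\mu'\in\cS$ satisfy $s(\mu')\|\mu'-\mu\|\le\delta$. Take an exact candidate $z$ for $\mu'$ with sizes $a(\mu')$ and $b(\mu')$. By \eqref{F1}, $D_0(z;\mu)\le s(\mu')\|\mu'-\mu\|$. Since $w=v(\mu')$, condition \eqref{Eclass} gives \eqref{calm}.

Next let $\mu\in\cC(K,\delta)$, and let $z$ satisfy $D_1(z;\mu)\le\delta/32$. Condition \eqref{calm} applies to the input $\mu'$ from Lemma~\ref{lemBack}. Hence
\[
|w-v(\mu)|\le|w-v(\mu')|+|v(\mu')-v(\mu)|\le(42+32K)D_1(z;\mu).
\]
The last assertion holds because $D_1\le\bar aD_0$ when $\sz x\le\bar a$ on $\cX$. \qed

\section{Details on Example~\ref{exProd}}\label{appEx}

Here $G=-I$, $g=0$ and $v\ge0$. All entries of $\rho$ and $\beta$ are at least one, so optimal solutions satisfy $\|x^*\|_1\le\rho\tr x^*=v$ and $\|y^*\|_1\le\beta\tr y^*=v$. Thus $a,b\le1+v$.

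Take a candidate with $D_0\le1/4$, so that $e_P,e_D\le1/4$. By \eqref{F3},
\[
\kappa\|x\|_1\ge\rho\tr x\ge w-e_P\ge v-\tfrac14(1+v)-\tfrac14,
\]
and hence $\kappa\sz x\ge(1+v)/2$. On the dual side,
\[
v=\rho\tr x^*\le(M\tr y-u)\tr x^*+e_D\|x^*\|_1\le\beta\tr y+v/4\le\kappa\|y\|_1+v/4,
\]
and hence $\kappa\sz y\ge(1+v)/2$. Therefore $a\le2\kappa\sz x$ and $b\le2\kappa\sz y$, and \eqref{F3} gives $|w-v|\le2\kappa D_0$. We conclude that $\mu\in\cE_0(2\kappa,1/4)\subseteq\cC(2\kappa,1/4)$, with $s(\mu)\le(1+v)^2$.

\end{document}
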